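# A short proof of consistency for likelihood ratio change detection in dynamic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood ratio test (LRT) of Liu [2018] locates a change in a series of networks by fitting a stochastic block model on both sides of each candidate split. The original consistency argument computes the limit of the fitted likelihood at every split, so it must understand community detection on mixtures of models. We give proofs that assume nothing about the communities found at a wrong split. For a single change point, we count the possible fits and apply Markov's inequality to each. No limiting likelihood is needed, and with maximum likelihood labels the error bound improves from $o(T)$ to $O(\log T)$ for a series of length $T$. For multiple change points, consistency follows from the equality case of a triangle inequality.

## 1 Introduction

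A dynamic network is a sequence of graphs on one set of nodes, such as brain connectivity graphs recorded at different ages. A basic task is to find the times at which its communities, or the connections between them, change. The LRT of Liu [2018] chooses the split that gives the largest block model likelihood. Theorems 3.1 and 3.2 of that paper state that the chosen split is almost surely within $o(T)$ of a true change point, for one and for several changes respectively.

The difficulty lies at the wrong splits. There the community detection method receives a mixture of models, and its output is hard to describe. We avoid describing it by means of two observations.

1. **Single change point.** Whatever labels are returned, the fitted probabilities are fractions with denominators of order $T$. Only polynomially many fits are therefore possible. Each fit with a badly placed split is exponentially unlikely to compete with the true model.

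2. **Multiple change points.** Whatever labels are returned, the fit is no better than the mean adjacency matrix. The likelihood of that mean obeys a triangle inequality, which forces the best split to a change point.

Section 2 fixes notation. Section 3 reviews earlier work, defines the LRT and states the theorems, numbered as in Liu [2018]. Section 4 lists remaining questions. Appendix A contains the proofs, and Appendix B gives two examples about the assumptions.

## 2 Background information

### 2.1 Stochastic block model (SBM)

The number of nodes $n\ge2$ is fixed. Graphs are undirected and have no loops, so we regard an adjacency matrix as a vector indexed by the $N=\binom n2$ pairs of nodes. For $Q\in[0,1]^N$, let

$$f_Q(a)=\prod_e Q_e^{a_e}(1-Q_e)^{1-a_e},\qquad a\in\{0,1\}^N,$$

be the law of a graph with independent edges. We use $0^0=1$ and $0\log0=0$. An SBM (Holland et al. [1983]) with labels $g$ and connectivity matrix $B$ is the law $f_P$ with $P_{ij}=B_{g_i,g_j}$. If $\Theta$ is the membership matrix of $g$, then $P$ is the off-diagonal part of $\Theta B\Theta^\top$. Two SBMs are different when their vectors $P$ differ.

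### 2.2 Fitting an SBM to a window

Let $\bar A_I$ be the mean adjacency matrix over a time window $I$. A community detection method produces labels $\hat g$ from $\bar A_I$. A *block* consists of all node pairs with a given unordered pair of labels. The fit is $\hat P_I=\Pi_{\hat g}\bar A_I$, where $\Pi_{\hat g}$ replaces each entry by the average over its block.

*Maximum likelihood labels* maximize $\prod_{t\in I}f_{\hat P_I}(A_t)$ among labelings with at most $K$ communities. The *saturated fit* puts each node in its own community, so that $\hat P_I=\bar A_I$. It maximizes $\prod_{t\in I}f_Q(A_t)$ over all $Q$.

## 3 Change point detection

### 3.1 Related works

Liu [2018] argues that spectral clustering recovers the mixed probability matrix at every split, and then maximizes the limiting likelihood edge by edge. The multiple change point case is sketched. The statements parallel those of Matteson and James [2014] for a different statistic. Their proofs take the standard route: uniform convergence of the criterion, analysis of the limit curve, and transfer to the maximizer.

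Finer asymptotics are available through longer arguments. He and Severini [2010] treat parametric maximum likelihood. Bhattacharjee et al. [2020] and Wang et al. [2021] treat growing networks with least squares and CUSUM criteria. When Bhattacharjee et al. cluster at every split, they need a condition on the misclassification rate at wrong splits.

Our single change point proof replaces the standard route by a union bound. Its tools are classical. Applying Markov's inequality to square roots of likelihood ratios over a discrete list of models is the device of Barron and Cover [1991]. The polynomial count comes from the method of types (Csiszár [1998]). Golubev and Spokoiny [2009] apply related exponential bounds to change point estimation.

For multiple change points, the underlying convexity is known. Fayyad and Irani [1992] showed that entropy-minimizing cuts occur at boundary points, and Elomaa and Rousu [2002] derived results of this kind from Jensen's inequality. The closest change point versions are Lemmas 1 and 2 of Prates et al. [2021], for twice differentiable criteria, and Proposition 3 of Londschien et al. [2023]. Our triangle inequality is the homogeneous form of Jensen's inequality. In this form it needs no derivatives, and no separate cases for flat pieces, end segments or probabilities equal to 0 or 1. Comparison with the saturated fit then removes the need to analyze clustering at wrong splits. None of these earlier results is assumed below.

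### 3.2 Problem setting

For each $T$ we observe independent adjacency matrices $A_1,\dots,A_T$. There are deterministic times $0=\tau_0<\tau_1<\dots<\tau_{k+1}=T$ such that

$$A_t\sim f_{P_j}\quad\text{for }\tau_j<t\le\tau_{j+1}.$$

The number $k\ge1$ and the SBMs $P_0,\dots,P_k$ do not depend on $T$, and $P_j\ne P_{j+1}$. Samples for different $T$ may be coupled in any way.

### 3.3 Likelihood ratio test

For a split $\tau$, let $\hat P_{left}$ and $\hat P_{right}$ be the fits on its two sides, and put

$$L_\tau=\sum_{t\le\tau}\log f_{\hat P_{left}}(A_t)+\sum_{t>\tau}\log f_{\hat P_{right}}(A_t).$$

The LRT statistic is $L_\tau-L_{null}$, where the log-likelihood $L_{null}$ of the unsplit fit does not depend on $\tau$. Thus the estimate $\hat\tau$ is any maximizer of $L_\tau$. The candidate set may be any subset of $\{1,\dots,T-1\}$ that contains the true change points for large $T$. This covers both the full search and a search that omits the ends of the series.

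Liu leaves the community detection method open, and takes as a premise that it recovers the mean probability matrix on both sides of every split (Section 3.6.1 and Appendix B there). We need less. Write $L^*_\tau\ge L_\tau$ for the log-likelihood with saturated fits. Our condition concerns only the true change points:

$$L^*_{\tau_j}-L_{\tau_j}=o(T)\quad\text{almost surely, for }j=1,\dots,k.\tag{F}$$

Proposition 3.3 derives (F) from Liu's premise and also proves it directly for the usual methods.

### 3.4 Theoretical results for likelihood ratio test

#### 3.4.1 Single change point

**Assumption 1.** *The setting of Section 3.2 holds with $k=1$ and change point $\tilde\tau=\tau_1$.*

Let $p$ be the true law of $A=(A_1,\dots,A_T)$. The number $r_T=\max\{\log p(A)-L_{\tilde\tau},\,0\}$ measures how far the fit at the true split falls short of the true model.

**Theorem 3.1.** *Under Assumption 1 there is a constant $C=C(n,P_0,P_1)$ such that, for any community detection method, almost surely for all large $T$,*

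$$\min\{|\hat\tau-\tilde\tau|,\ \tilde\tau,\ T-\tilde\tau\}\le C(\log T+r_T).\tag{1}$$

*In particular, if $\tilde\tau/T\to\pi\in(0,1)$ and (F) holds, then $|\hat\tau/T-\tilde\tau/T|\to0$ almost surely.*

The last sentence is Liu's theorem. Often $r_T=0$, because the fit at $\tilde\tau$ maximizes the likelihood over a family that contains the truth. This is so for the saturated fit, for correctly recovered labels, and for maximum likelihood labels when neither model has more than $K$ communities. In these cases (1) gives $|\hat\tau-\tilde\tau|=O(\log T)$ almost surely, provided only that $\min\{\tilde\tau,T-\tilde\tau\}/\log T\to\infty$.

The idea of the proof is that a wrong split uses one fitted law for networks from both models. No law is close to both, so each such pair of networks costs a fixed factor $\theta<1$.

#### 3.4.2 Multiple change points

**Assumption 2.** *The setting of Section 3.2 holds, and there is $c>0$ such that, for all large $T$, some two segments with different models have length at least $cT$.*

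This holds when the change points sit at fixed fractions of $T$, as in Liu's Assumption 1 and in Matteson and James [2014]. It also allows the fractions to move and the other segments to be arbitrarily short.

**Theorem 3.2.** *Under Assumption 2 and (F),*

$$\min_{1\le j\le k}|\hat\tau/T-\tau_j/T|\to0\quad\text{almost surely.}$$

The proof is geometric. The partial sums of the data approach a polygonal path whose corners are the change points. The saturated likelihood behaves like the sum of the distances from a point of this path to its two ends. Such a sum can be largest only at a corner.

#### 3.4.3 The assumptions

**Proposition 3.3.** *Condition (F) holds in each of the following cases. Here $I$ ranges over the two sides of each true change point.*

*(a) $\hat P_I-\mathbb E\bar A_I\to0$ almost surely, or the fit is saturated.*

*(b) Maximum likelihood labels are used, and each $\mathbb E\bar A_I$ is an SBM with at most $K$ communities.*

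*(c) The labels minimize the $K$-means cost for the rows of the $K$ eigenvectors of $\bar A_I$ with largest absolute eigenvalues. Moreover, $\mathbb E\bar A_I$ converges to an SBM $(\Theta,B)$ with $K$ communities, and the $K$-th singular value of $\Theta B\Theta^\top$ exceeds $2\max_lB_{ll}$. Here $K$ may depend on the side.*

Liu does not say how multiple change points depend on $T$, beyond keeping them $T\delta_T\to\infty$ away from the ends. Example 1 shows that no estimator is consistent under that restriction alone, so a condition like Assumption 2 has to be understood. Example 2 shows that (F) cannot be dropped either, even when each $P_j$ has $K$ communities and maximum likelihood labels are used.

## 4 Next steps

**Short segments.** For one change and $r_T=0$, Theorem 3.1 and Example 1 identify $\log T$ as the critical segment length. We have not determined the corresponding threshold for several changes when Assumption 2 fails.

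**Eigen test.** Both proofs use the likelihood. They do not cover the eigenvector statistic that Liu also proposes.

## References

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

M. Bhattacharjee, M. Banerjee, and G. Michailidis. Change point estimation in a dynamic stochastic block model. *Journal of Machine Learning Research*, 21, 2020. arXiv:1812.03090.

I. Csiszár. The method of types. *IEEE Transactions on Information Theory*, 44(6):2505–2523, 1998.

T. Elomaa and J. Rousu. Linear-time preprocessing in optimal numerical range partitioning. *Journal of Intelligent Information Systems*, 18(1):55–70, 2002.

U. M. Fayyad and K. B. Irani. On the handling of continuous-valued attributes in decision tree generation. *Machine Learning*, 8:87–102, 1992.

Y. Golubev and V. Spokoiny. Exponential bounds for minimum contrast estimators. arXiv:0901.0655, 2009.

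H. He and T. A. Severini. Asymptotic properties of maximum likelihood estimators in models with multiple change points. *Bernoulli*, 16(3):759–779, 2010.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

P. W. Holland, K. B. Laskey, and S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks*, 5:109–137, 1983.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43(1):215–237, 2015.

F. Liu. A framework of change detection for dynamic networks. Proposal, Department of Statistics and Data Science, Carnegie Mellon University, 2018.

M. Londschien, P. Bühlmann, and S. Kovács. Random forests for change point detection. *Journal of Machine Learning Research*, 24, 2023. arXiv:2205.04997.

D. S. Matteson and N. A. James. A nonparametric approach for multiple change point analysis of multivariate data. *Journal of the American Statistical Association*, 109(505):334–345, 2014.

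L. Prates, R. B. Lemes, T. Hünemeier, and F. Leonardi. Population based change-point detection for the identification of homozygosity islands. arXiv:2111.10187, 2021.

D. Wang, Y. Yu, and A. Rinaldo. Optimal change point detection and localization in sparse dynamic networks. *Annals of Statistics*, 49(1):203–232, 2021.

# Appendices

## A Proofs

### Proof of Theorem 3.1

**Part 1: one fixed model.** Fix a triple $(\tau,Q,R)$. Let $q$ be the law of a series that follows $f_Q$ up to time $\tau$ and $f_R$ afterwards, and put $m(\tau)=\min\{|\tau-\tilde\tau|,\tilde\tau,T-\tilde\tau\}$. Writing $p_t,q_t$ for the laws at time $t$, independence gives

$$\mathbb E\sqrt{q(A)/p(A)}=\prod_{t=1}^T\langle\sqrt{p_t},\sqrt{q_t}\rangle .$$

Each factor is an inner product of nonnegative unit vectors, so it lies in $[0,1]$. One side of $\tau$ contains at least $m(\tau)$ times from each true model, and on that side $\sqrt{q_t}$ is a single unit vector $v$. With $u_j=\sqrt{f_{P_j}}$,

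$$\langle u_0,v\rangle\langle u_1,v\rangle\le\Big\langle\frac{u_0+u_1}2,v\Big\rangle^2\le\Big\|\frac{u_0+u_1}2\Big\|^2=:\theta .$$

Here $0<\theta<1$ because $u_0\neq u_1$. Hence $\mathbb E\sqrt{q(A)/p(A)}\le\theta^{m(\tau)}$.

**Part 2: all possible fits.** Every fitted probability is a fraction $a/b$ with integers $0\le a\le b\le NT$. So the fitted triple belongs to a deterministic list of at most $M_T=T(NT+1)^{4N}$ triples. By Markov's inequality and a union bound, with probability at least $1-T^{-2}$ every triple in the list satisfies

$$\sqrt{q(A)/p(A)}\le T^2M_T\,\theta^{m(\tau)}.$$

By the Borel–Cantelli lemma, this holds almost surely for all large $T$. The triple fitted at $\hat\tau$ has $\log q(A)=L_{\hat\tau}\ge L_{\tilde\tau}\ge\log p(A)-r_T$. Therefore

$$m(\hat\tau)\log(1/\theta)\le\log(T^2M_T)+r_T/2,$$

which is (1). Finally, $\log p(A)\le L^*_{\tilde\tau}$, so (F) gives $r_T=o(T)$. If $\tilde\tau/T\to\pi\in(0,1)$, then (1) forces $|\hat\tau-\tilde\tau|=o(T)$. $\square$

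### Proof of Theorem 3.2

**Part 1: a triangle inequality.** For $x=(s,S)$ with $s\ge0$ and $S\in[0,s]^N$, define

$$\Phi(x)=\max_{Q\in[0,1]^N}\sum_e\big[S_e\log Q_e+(s-S_e)\log(1-Q_e)\big].$$

For $s>0$ the unique maximizer is $Q=S/s$. Substituting it shows that $\Phi$ is continuous and that $\Phi(\lambda x)=\lambda\Phi(x)$ for $\lambda\ge0$. The maximum of a sum is at most the sum of the maxima, with equality exactly when there is a common maximizer. Thus

$$\Phi(x+y)\le\Phi(x)+\Phi(y),\quad\text{with equality iff $x,y$ are linearly dependent.}\tag{2}$$

**Part 2: passing to the limit.** Let $Z_\tau=T^{-1}\sum_{t\le\tau}(1,A_t)$, so that $L^*_\tau/T=\Phi(Z_\tau)+\Phi(Z_T-Z_\tau)$. By Hoeffding [1963], a sum of at most $T$ independent $[0,1]$-valued variables deviates from its mean by $\epsilon T$ or more with probability at most $2e^{-2\epsilon^2T}$. A union bound and the Borel–Cantelli lemma give

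$$\max_\tau\|Z_\tau-\mathbb EZ_\tau\|\to0\quad\text{almost surely.}\tag{3}$$

Fix an outcome satisfying (3) and (F). Every subsequence of sample sizes has a further subsequence along which $Z_{\tau_i}\to z_i$ for all $i$, $Z_{\hat\tau}\to\hat z$, and $\tau_j\le\hat\tau\le\tau_{j+1}$ for one fixed $j$. The first coordinate of $Z_\tau$ is $\tau/T$, so it suffices to show that $\hat z\in\{z_1,\dots,z_k\}$.

By (3), each $z_{i+1}-z_i$ is a multiple of $(1,P_i)$, and $\hat z$ lies on the line segment $[z_j,z_{j+1}]$. Put $z=z_{k+1}\ne0$ and

$$G(x)=\Phi(x)+\Phi(z-x)-\Phi(z).$$

By (2), $G\ge0$, and $G$ vanishes exactly at multiples of $z$. In particular $G(z_0)=G(z_{k+1})=0$. By Assumption 2, not every $z_i$ is a multiple of $z$. Since $L^*_{\hat\tau}\ge L_{\hat\tau}\ge L_{\tau_i}=L^*_{\tau_i}-o(T)$ for $1\le i\le k$, we obtain

$$G(\hat z)\ge\max_{0\le i\le k+1}G(z_i)>0.\tag{4}$$

**Part 3: the limit is a corner.** Suppose that $\hat z=\lambda z_j+(1-\lambda)z_{j+1}$ with $0<\lambda<1$ and $z_j\ne z_{j+1}$. Applying (2) to $\hat z$ and to $z-\hat z$, and then using (4), gives

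$$G(\hat z)\le\lambda G(z_j)+(1-\lambda)G(z_{j+1})\le G(\hat z).$$

Both applications of (2) are therefore equalities. The first says that the line through $z_j$ and $z_{j+1}$ passes through $0$. The second says that it passes through $z$. Then $\hat z$ is a multiple of $z$, contradicting (4). Hence $\hat z$ is $z_j$ or $z_{j+1}$, and (4) excludes $z_0$ and $z_{k+1}$. $\square$

### Proof of Proposition 3.3

For a window $I$, put $x=T^{-1}\sum_{t\in I}(1,A_t)$, and let $\Pi_g$ act on the last $N$ coordinates. The saturated log-likelihood is $T\Phi(x)$. The log-likelihood with labels $g$ is $T\Phi(\Pi_gx)$, because the fit is constant on blocks and $\Pi_g$ preserves block sums. Since $\Phi$ is uniformly continuous on $\{s\le1\}$, the two differ by $o(T)$ whenever $x-\Pi_gx\to0$. Also $x-\mathbb Ex\to0$ by (3).

**(a)** The hypothesis gives $\Pi_{\hat g}x-\mathbb Ex\to0$, which suffices. The saturated case is immediate.

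**(b)** Let $g$ be the labels of $\mathbb E\bar A_I$. Then $\Pi_g\mathbb Ex=\mathbb Ex$, so $x-\Pi_gx\to0$. Maximum likelihood labels do at least as well as $g$.

**(c)** The geometry is that of Lei and Rinaldo [2015]; we include the argument because the zero diagonal matters when $n$ is fixed. Let $V$ be the column space of $\Theta$, let $D$ be the diagonal part of $\Theta B\Theta^\top$, and let $\beta=\max_lB_{ll}$. By (3), $\bar A_I\to H=\Theta B\Theta^\top-D$.

The symmetric matrix $H$ preserves $V$ and $V^\perp$. On $V^\perp$ it equals $-D$, which has norm at most $\beta$. On $V$ its singular values exceed $2\beta-\beta=\beta$. So $V$ is the leading $K$-dimensional eigenspace, separated by a gap. Hence the leading eigenvectors $\hat U$ of $\bar A_I$ satisfy $\hat U\hat U^\top\to\mathrm{proj}_V$.

The squared distance between two rows of $\hat U$ therefore tends to $0$ within a community, and to $1/n_l+1/n_{l'}$ between communities of sizes $n_l$ and $n_{l'}$. The true partition has $K$-means cost tending to $0$. Every other partition into at most $K$ parts joins nodes from two communities, so its cost stays bounded away from $0$. The labels are thus eventually correct, and (a) applies. $\square$

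**Remark (hierarchical search).** Liu's search repeatedly splits the current window with the largest statistic. Suppose all segments have length at least $cT$ and all splits are candidates. Suppose also that the fit is saturated, or uses maximum likelihood labels with $K$ at least the number of parts in the common refinement of the true partitions. The proof of (b) then holds uniformly over windows.

Pass to a subsequence as in Part 2, and assume that the first $d<k$ estimates converge to distinct corners. In a window with limiting ends $z_a,z_b$, the statistic divided by $T$ tends to $\Phi(x-z_a)+\Phi(z_b-x)-\Phi(z_b-z_a)$, where $x$ is the limit of $Z_\tau$. By (2), its maximum is positive exactly when the window has an interior corner. The next step selects such a window, and Part 3 places its split at an interior corner. By induction, the first $k$ steps find all $k$ change points to within $o(T)$.

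## B Examples

These examples are not used in the proofs.

**Example 1 (short segments).** Let $P_0\ne P_1$ have entries in $(0,1)$, and choose $\rho\in(0,1)$ with $f_{P_1}\ge\rho f_{P_0}$. Take any estimator. When all $T$ networks follow $P_0$, it falls in one half of the series with probability at least $1/2$. Now switch $m$ consecutive networks to $P_1$, within the quarter of the series farthest from that half. This creates one change point if the run is at the end of the series, and two otherwise. The estimator misses every change point by at least $T/5$ with probability at least $\rho^m/2$.

With $m=1$ and the run in the middle of that quarter, even convergence in probability fails. With $m=\lfloor\log T/\log(1/\rho)\rfloor$, all segment lengths can tend to infinity, yet the error probability is at least $1/(2T)$. If the samples for different $T$ are independent, the error almost surely occurs infinitely often.

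**Example 2 (too few fitted communities).** Let $n=4$. The six node pairs form three perfect matchings, and we write $(a,b,c)$ for the vector with these values on them. Take

$$P_0=(\tfrac14,\tfrac12,\tfrac12),\qquad P_1=(\tfrac14,\tfrac14,\tfrac34),\qquad P_2=(\tfrac12,\tfrac14,\tfrac12).$$

Each is an SBM for exactly one partition into two communities. If $g$ and $h$ are the partitions of $P_0$ and $P_2$, then $\Pi_gP_1=P_0$ and $\Pi_hP_1=P_2$. Put the changes at $\lfloor(\frac12\pm2\eta)T\rfloor$, and use maximum likelihood labels with $K=2$.

Consider the splits with $|\tau/T-\frac12|\le3\eta$. For small fixed $\eta$, the left mean is close to $P_0$ and the right mean is close to $P_2$. By continuity, the labels are eventually $g$ and $h$ at all these splits.

Let $W_\tau$ be the log-likelihood using $P_0$ on the left and $P_2$ on the right, and let $d_\tau$ be the distance from $\tau$ to the middle segment. The two fits differ from $P_0,P_2$ by $O(d_\tau/T)+O_P(T^{-1/2})$ uniformly, by Kolmogorov's maximal inequality. The bound $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$ for Bernoulli laws then gives

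$$0\le L_\tau-W_\tau\le C_0d_\tau^2/T+O_P(1),$$

with $C_0$ independent of $\eta$. Put $\mu=\lfloor T/2\rfloor$. By symmetry between the first two matchings, $\mathbb E(W_\tau-W_\mu)=-c_0d_\tau$, where $c_0=\mathrm{KL}(f_{P_0}\|f_{P_2})>0$. For small $\eta$ it follows that

$$L_\tau-L_\mu\le(W_\tau-W_\mu)-\mathbb E(W_\tau-W_\mu)+O_P(1).$$

By Donsker's theorem, the right side divided by $\sqrt T$ converges to a two-sided Brownian motion with piecewise constant positive variance rate. With positive probability this process stays below $-1$ on $\eta\le|\tau/T-\frac12|\le3\eta$. So, with probability bounded away from zero, $\hat\tau$ is at least $\eta T/2$ from both change points.
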